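# Converses to the Zero-set Lemma for Convolution Idempotents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-set of a convolution idempotent on $\mathbb Z_N$ is a union of gcd classes, but not every such union occurs. We prove two converses. First, as the number $\tau(N)$ of divisors tends to infinity, the zeros and nonzeros of one idempotent can be prescribed freely on all but $o(\tau(N))$ classes. Second, if $N$ has $r$ distinct prime factors, every union of classes omitting $0$ is exactly the zero-set of a sum of $2r-1$ idempotents. We find all $N$ that need this many, and the optimal number for every even $N$. For odd $N$ we find the optimal number within a factor $9/8+o(1)$ as $r\to\infty$.

## I. Introduction

Let $N\ge2$. For a function $f$ on $\mathbb Z_N$ write

$$h_f(n)=\mathcal F^{-1}f(n)=\frac1N\sum_{x\in\mathbb Z_N}f(x)e^{2\pi ixn/N}.$$

The solutions of $h*h=h$, the *idempotents*, are the signals $h_{\mathcal J}=h_{1_{\mathcal J}}$ with $\mathcal J\subseteq\mathbb Z_N$. The zero-set $\mathcal Z(h)=\{n:h(n)=0\}$ of an idempotent is a union of classes $\{n:(n,N)=k\}$; see [1, Lemma 1]. Call any union of these classes *admissible*.

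Siripuram and Osgood [1] describe all idempotents vanishing on a given set when $N$ is a prime power. They also observe that an admissible set need not be a zero-set, and point out the lack of a general converse. We ask how close to true the converse is.

> *Converse Problem.* (1) On how many classes can the zeros *and nonzeros* of one idempotent be prescribed at will? (2) What is the least number $\kappa(N)$ such that every admissible set omitting $0$ is exactly the zero-set of a sum of $\kappa(N)$ idempotents?

Zero is allowed as a summand. Throughout, $\tau(N)$ is the number of divisors of $N$, $r$ is the number of primes dividing $N$, and $s$ is the number of primes whose square divides $N$.

In Section IV we show that the answer to (1) is $(1-o(1))\tau(N)$ as $\tau(N)\to\infty$, whatever the factorization of $N$. In Section V we prove $r\le\kappa(N)\le2r-1$. We determine $\kappa(N)$ when $N$ is even, when $s=r$, and when all prime factors exceed $6r$. For the other $N$ we give bounds in terms of an Euler product.

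Two small cases illustrate the problem.

1. For $N=6$, no idempotent has zero-set $\{2,3,4\}$ [1, Section III]. The sum $h_{\{0,3,4,5\}}+h_{\{4,5\}}$ does.
2. For $N=12$, the set $\{1,4,5,6,7,8,11\}$ needs three idempotents, as Section V-B will show.

## II. Motivating Problems

### A. Multicoset sampling

When a signal is sampled at the times $\mathbb Z+\mathcal J/N$, the set $\mathcal Z(h_{\mathcal J})$ lists the shifts of its spectrum that are absent from the sampled spectrum [1, Section II]. Refine the grid by a factor $k$, so that $\mathcal J\subseteq\mathbb Z_{kN}$. Then $h_{\mathcal J}(kn)=h_f(n)/k$, where $f(x)\in\{0,\dots,k\}$ counts the elements of $\mathcal J$ congruent to $x$ modulo $N$. Thus $\kappa(N)$ is also the least refinement at which every admissible pattern omitting $0$ appears among the shifts $kn$.

### B. Heights of abelian groups

Ghidelli, Kiss and Somlai [2] recently defined the *height* of a finite abelian group, using multisets with prescribed Fourier support, and proposed determining it. The height of $\mathbb Z_N$ is our $\kappa(N)$, so question (2) is the cyclic case of their problem. They show that $\mathbb F_p^2$ has height $2$, and give $\{0,1,2\}$-valued constructions on $\mathbb Z_{pq}$. This is the closest earlier work that we know. We have not found question (1) in the literature.

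### C. Prescribed cyclotomic factors

Prescribing $\mathcal Z(h_f)$ for rational $f$ amounts to prescribing the gcd of $\sum f(x)X^x$ and $X^N-1$. The gcd itself may have enormous coefficients. Pomerance and Ryan [3] show that the largest coefficient of a divisor of $X^N-1$ has maximal order $\exp(N^{(\log3+o(1))/\log\log N})$. By Proposition 1 below, coefficients of size $r$ always suffice to produce the same gcd.

Lam and Leung [4], and Kiss, Łaba, Marshall and Somlai [5], study the total mass of multisets with given cyclotomic divisors. There, as in [1], extra zeros are permitted. Here they must be excluded.

## III. Orders of a Signal, and Digit Constructions

### A. Orders

For $d\mid N$ let $V_d$ be the span of the functions $x\mapsto\zeta^x$, with $\zeta$ a primitive $d$th root of unity. Write $f=\sum_{d\mid N}f_d$ with $f_d\in V_d$. The *orders* of $f$ form the set $\sigma(f)=\{d:f_d\ne0\}$. The cyclotomic polynomials $\Phi_d$ are irreducible, so for rational $f$,

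$$\mathcal Z(h_f)=\{n:N/(n,N)\notin\sigma(f)\}.\tag{1}$$

For $M\mid N$ we regard functions on $\mathbb Z_M$ as functions on $\mathbb Z_N$. We use the following elementary facts freely.

- Translation preserves orders.
- If $u$ and $v$ are functions on $\mathbb Z_{M_1}$ and $\mathbb Z_{M_2}$ with $(M_1,M_2)=1$, then $\sigma(uv)=\{dd':d\in\sigma(u),\,d'\in\sigma(v)\}$.
- For $e\ge1$, $V_{p^e}$ consists of the functions on $\mathbb Z_{p^e}$ with mean zero on each class modulo $p^{e-1}$.

An integer-valued $f$ *realizes* a set $S$ of divisors greater than $1$ if $\sigma(f)\setminus\{1\}=S$. If $f$ and $g$ realize disjoint sets, then $f+g$ realizes their union. Put $\operatorname{osc}f=\max f-\min f$.

Sums of $k$ idempotents are the $h_f$ with $f:\mathbb Z_N\to\{0,\dots,k\}$, and adding a constant to $f$ changes only $f_1$. Hence **$\kappa(N)$ is the least $k$ such that every $S$ is realized with oscillation at most $k$.**

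With $\kappa(1)=0$, we have

$$\kappa(N)\ge\kappa(M_1)+\kappa(M_2)\quad\text{if }M_1M_2\mid N,\ (M_1,M_2)=1.\tag{2}$$

Indeed, let $S_i$ consist of divisors of $M_i$. A function realizing $S_1\cup S_2$ has the form $u(x\bmod M_1)+v(x\bmod M_2)$. Its restrictions to the two coordinate axes realize $S_1$ and $S_2$, and their oscillations add.

### B. Binary and ternary functions

Call a function *binary* if its values lie in $\{0,1\}$, and *ternary* if they lie in $\{-1,0,1\}$. For ternary $v$ let $v^-$ be the indicator of $\{v=-1\}$. If $g$ is binary, then

$$vg+v^-\ \text{ is binary and vanishes wherever }v\text{ does},\tag{3}$$

since it equals $g$ where $v=1$ and $1-g$ where $v=-1$.

Our starting point is a conforming digit-table of [1].

**Lemma 1.** *Every $S\subseteq\{1,p,\dots,p^a\}$ is the set of orders of a ternary function on $\mathbb Z_{p^a}$, and of a binary function if $1\in S$.*

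*Proof.* Let $\mathcal J$ consist of the $x$ whose base-$p$ digit in the $p^{e-1}$ place is zero whenever $e\ge1$ and $p^e\in S$. Then

$$\sum_{x\in\mathcal J}X^x=\prod_{1\le e\le a,\ p^e\notin S}\Phi_{p^e}(X),$$

so $\sigma(1_{\mathcal J})=S\cup\{1\}$. The function $1_{\mathcal J}(x)-1_{\mathcal J}(x-1)$ has the same orders except $1$. ∎

Write $\beta_{p^e}$ for the binary function obtained from $S=\{1,p^e\}$.

For odd $p$, $e\ge1$ and $1\le j\le(p-1)/2$, define the *dipole* with *label* $j$ by

$$\theta_{p^e,j}(x)=\begin{cases}\pm1,&x\equiv\pm jp^{e-1}\pmod{p^e},\\0,&\text{otherwise}.\end{cases}$$

Its only order is $p^e$. For fixed $p$, distinct dipoles have disjoint supports, because the lowest nonzero digit of $x$ determines both $e$ and $j$. Products of dipoles at distinct primes are instances of the cuboids in [5, Section 2.3].

**Lemma 2.** *List the primes of $N$ as $p_1,\dots,p_r$ in any order with $p_j\ge2j-1$, for example in increasing order. Let $S$ be a set of divisors of $N$. Let $S_j$ consist of its members whose last prime in the list is $p_j$, with $1$ assigned to $S_1$ if $1\in S$. Then each $S_j$ is the set of orders of a ternary function.*

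*Proof.* We induct on $r$, starting from Lemma 1. For $r\ge2$ only $S_r$ needs attention. Put $p=p_r$. For each $e\ge1$, induction writes $\{d:p\nmid d,\ p^ed\in S\}$ as a disjoint union of sets $\sigma(g_{e,i})$, $1\le i\le r-1$, with $g_{e,i}$ ternary. Since $r-1\le(p-1)/2$, we may form

$$\sum_{e,i}\theta_{p^e,i}\,g_{e,i}.$$

The terms have disjoint supports, and their sets of orders partition $S_r$. ∎

In particular, if $M$ is the largest divisor of $N$ composed of $p_1,\dots,p_j$, then

$$\kappa(N)\le\kappa(M)+2(r-j).\tag{4}$$

## IV. A Converse for One Idempotent, off Few Divisors

As in [1], let $\mathcal D_N$ be the set of divisors of $N$ other than $N$, and let $\mathcal D(h)=\mathcal Z(h)\cap\mathcal D_N$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $\tau_0$ with the following property. If $\tau(N)\ge\tau_0$, there is a set $\mathcal E\subseteq\mathcal D_N$ with $|\mathcal E|\le\varepsilon\tau(N)$ such that, for every $\mathcal D\subseteq\mathcal D_N$, some idempotent $h$ satisfies*

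$$\mathcal D(h)\setminus\mathcal E=\mathcal D\setminus\mathcal E.$$

*Consequently the idempotents on $\mathbb Z_N$ have $2^{(1-o(1))\tau(N)}$ distinct zero-sets as $\tau(N)\to\infty$.*

Note that $\mathcal E$ does not depend on $\mathcal D$. By (1), it suffices to find a set $E$ of at most $\varepsilon\tau(N)$ divisors such that every set $S$ of divisors agrees off $E$ with the orders of a binary function.

For $M\mid N$, Lemma 2 writes any set of divisors of $M$ as a disjoint union $\sigma(v_1)\cup\dots\cup\sigma(v_r)$, with the $v_i$ ternary and possibly zero. We call this a *splitting*. The plan is to make each piece binary by (3), while keeping the supports disjoint and sending all unwanted orders into $E$. There are two cases.

### A. A long prime power

Suppose $N=p^aM$, with $a\ge1$ and $p\nmid M$, and that $c=\lceil\log_p(ar)\rceil$ satisfies $c+1\le\varepsilon(a+1)$. Let $E$ consist of the divisors not divisible by $p^{c+1}$. Then $|E|\le\varepsilon\tau(N)$.

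For $c<e\le a$, take a splitting $v_{e,1},\dots,v_{e,r}$ of $\{m\mid M:p^em\in S\}$. Give each pair $(e,i)$ its own residue class modulo $p^c$, with indicator $w_{e,i}$. By (3), the functions

$$u_{e,i}=w_{e,i}\,(\beta_{p^e}v_{e,i}+v_{e,i}^-)$$

are binary, and they have disjoint supports. Now

$$u_{e,i}=w_{e,i}(\beta_{p^e}-1/p)\,v_{e,i}+w_{e,i}(v_{e,i}/p+v_{e,i}^-).$$

The second term has all its orders in $E$. In the first, $w_{e,i}(\beta_{p^e}-1/p)$ is a nonzero element of $V_{p^e}$. So the orders of $u_{e,i}$ outside $E$ are exactly $p^e\sigma(v_{e,i})$, and $\sum u_{e,i}$ is the required function.

### B. Many large primes

Suppose the first case does not apply. Then every $p^a\,\|\,N$ satisfies

$$\varepsilon(a+1)<\log_p(ar)+2.$$

The exponents are therefore bounded in terms of $r$ and $\varepsilon$, so $r\to\infty$ as $\tau(N)\to\infty$. Moreover, the primes $p\ge r$ have exponents at most some $a_0=a_0(\varepsilon)$. By Chebyshev's estimate, only $o(r)$ primes lie below $r\sqrt{\log r}$. For large $r$, then, at least $r/(2a_0)$ primes of $N$ exceed $r\sqrt{\log r}$ and share one exponent $a\le a_0$.

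We arrange some of these primes into *tribes*, after Ben-Or and Linial [6]. The intersection property used below is that of grid quorum systems [7].

Put $\delta=\varepsilon/6$ and $\rho=a/(a+1)\ge1/2$. For an integer $t$ to be chosen, take disjoint tribes of $t$ primes each, with

$$n_1=\lfloor\delta\rho^{-t}\rfloor\ \text{ tribes of the first kind},\qquad n_2=\lfloor\delta(1-\rho)^{-t}\rfloor\ \text{ of the second}.$$

Let $K$ be the product of the $a$th powers of these primes, and let $M=N/K$. Call $b\mid K$ *good* if:

1. every tribe contains a prime dividing $b$;
2. no tribe of the first kind has all its primes dividing $b$;
3. some tribe of the first kind has exactly one prime not dividing $b$;
4. some tribe of the second kind has exactly one prime dividing $b$.

The primes divide a uniformly random $b\mid K$ independently, each with probability $\rho$. So condition 1 fails with probability at most $2\delta$, and condition 2 with probability at most $\delta$. Conditions 3 and 4 fail with probabilities at most

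$$\exp\!\big(-n_1t\rho^{t-1}(1-\rho)\big)\quad\text{and}\quad\exp\!\big(-n_2t\rho(1-\rho)^{t-1}\big).$$

Both tend to zero as $t\to\infty$. Fix $t=t(\varepsilon)$ making both at most $\delta$ for every $a\le a_0$.

The number of primes used, and $\tau(K)$, are now bounded in terms of $\varepsilon$. For large $r$ there are enough primes, each exceeds $2r\tau(K)$, and $\tau(M)\ge1/\delta$. Hence

$$E=\{bm:\ b\mid K,\ m\mid M,\ \text{and } b\text{ is not good or }m=1\}$$

has at most $6\delta\tau(N)=\varepsilon\tau(N)$ elements.

For each good $b$, choose a prime $p\nmid b$ as in condition 3 and a prime $q$ as in condition 4, with $q^e\,\|\,b$. Take a splitting $v_{b,1},\dots,v_{b,r}$ of $\{m\mid M:bm\in S\}$. Give each pair $(b,i)$ its own label $j\in\{1,\dots,r\tau(K)\}$, and put

$$w_{b,i}=1_{\{x\equiv j\ (\mathrm{mod}\ p)\}}\prod_{\ell^c\,\|\,b/q^e}\theta_{\ell^c,j},\qquad u_{b,i}=w_{b,i}\,(\beta_{q^e}v_{b,i}+v_{b,i}^-)+w_{b,i}^-.$$

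Here $\ell$ runs over primes. By two applications of (3), $u_{b,i}$ is binary and vanishes wherever $w_{b,i}$ does.

*The supports are disjoint.* Let $(b,i)\ne(b',i')$, with labels $j\ne j'$. At every prime in the tribe of $p$, the function $w_{b,i}$ has a factor supported inside a dipole of label $j$. By condition 1, one of these primes divides $b'$. The tribe is of the first kind, so $w_{b',i'}$ has a dipole of label $j'$ at that prime. These two factors have disjoint supports.

*The orders are correct.* We have $\sigma(w_{b,i})=\{b/q^e,\,bp/q^e\}$. Both divisors violate condition 1, so all orders of $w_{b,i}v_{b,i}^-$ lie in $E$. The orders of $w_{b,i}^-$ divide $K$, so they too lie in $E$. Finally,

$$\sigma(w_{b,i}\beta_{q^e})=\{b,\ bp,\ b/q^e,\ bp/q^e\}.$$

Only $b$ is good, since $bp$ violates condition 2. Thus $\sigma(u_{b,i})\setminus E=b\,\sigma(v_{b,i})\setminus E$.

These sets partition $S\setminus E$, so $\sum u_{b,i}$ is the required binary function. This proves Theorem 1. ∎

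## V. An Exact Converse for Sums of Idempotents

We now remove the exceptional set, at the price of adding idempotents.

**Theorem 2.** *For every $N\ge2$,*

$$r+\max(s-1,0)\le\kappa(N)\le2r-1.$$

*Equality holds on the right if and only if $N$ is prime, or $4\mid N$, or $s=r$. If $N\equiv2\pmod4$ and $N>2$, then $\kappa(N)=2r-2$.*

In particular $\kappa(N)=1$ exactly for prime powers, so $\mathcal E$ in Theorem 1 cannot be empty for any other $N$.

### A. Upper bounds

Lemma 1 gives $\kappa(p^a)=1$, and then (4) gives $\kappa(N)\le2r-1$.

Next we show that $\kappa(qp^a)\le2$ for distinct primes $p,q$ with $p$ odd. If $q\notin S$, every member of $S$ is divisible by $p$. Lemma 2 with the list $q,p$ then realizes $S$ by a ternary function.

If $q\in S$, Lemma 1 gives a binary $g$ with $\sigma(g)=\{p^e:e\ge0,\ qp^e\in S\}$. Let $v$ be $1$ on the class $0$ modulo $q$, $-1$ on the class $1$, and zero elsewhere. The binary function $vg+v^-$ has means $\bar g$ and $1-\bar g$ on these two classes, where $\bar g$ is the mean of $g$. They differ because $p$ is odd, so $q$ is an order. Hence $vg+v^-$ realizes the multiples of $q$ in $S$. A second binary function realizes the powers of $p$.

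Now suppose $r\ge2$, $4\nmid N$ and $s<r$. List first a prime $q$ with $q^2\nmid N$, taking $q=2$ if $N$ is even. List the remaining primes, all odd, in increasing order. Then $p_j\ge2j-1$, and (4) with $j=2$ gives $\kappa(N)\le2r-2$.

### B. Lower bounds

Call $d\in\sigma(f)$ *isolated* if there is no other $d'\in\sigma(f)$ for which $d/d'$ or $d'/d$ is a prime power.

**Lemma 3.** *If $f$ is integer-valued and $d$ is isolated, then $f_d$ is integer-valued.*

*Proof.* For $d\ne d'$, the resultant of $\Phi_d$ and $\Phi_{d'}$ is $\pm1$ unless $d/d'$ or $d'/d$ is a prime power [8]. Put $\Psi=\prod_{d'\in\sigma(f)\setminus\{d\}}\Phi_{d'}$. Then $U\Phi_d+W\Psi=1$ for some $U,W\in\mathbb Z[X]$. Substituting the shift operator into $W\Psi$ gives an operator with integer coefficients that sends $f$ to $f_d$. ∎

**Lemma 4.** *Let $T=\sum_i\ell_i(y_i)+\sum_{i<j}t_{ij}(y_i,y_j)$ be a function on a product of finite sets. Suppose each term is integer-valued and has mean zero in each of its variables. If the graph $\{ij:t_{ij}\ne0\}$ has $\nu$ disjoint edges, then $\max T\ge\nu$ and $\min T\le-\nu$.*

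*Proof.* For $\nu=0$, use the fact that $T$ has mean zero. Otherwise let $\{1,2\}$ be one of the edges. The function $\ell_1+\ell_2+t_{12}$ is integer-valued with mean zero, and it is nonzero because its terms are orthogonal. Fix $y_1,y_2$ where it is at least $1$. The remaining terms form a function of the same kind, with $\nu-1$ disjoint edges. Induction gives the bound on the maximum, and the same argument applies to $-T$. ∎

*Even $N$.* Let $S$ consist of the numbers $2q$, for odd primes $q\mid N$, together with $4$ if $4\mid N$. Suppose $f$ realizes $S$. Each $2q$ is isolated, so $f_{2q}=(-1)^xu_q(x\bmod q)$, with $u_q$ nonzero, integer-valued and of mean zero. Thus $\operatorname{osc}u_q\ge2$.

On either parity class the components of $f$ depend on independent variables, so $\operatorname{osc}f\ge2(r-1)$. If $4\mid N$, then $f_4$ is nonconstant on some parity class, and the inequality is strict. As $f$ is integer-valued, $\operatorname{osc}f\ge2r-1$ in that case.

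*The case $s=r$.* Let $S$ consist of all $q^2$ and all $qq'$, where $q\ne q'$ are primes of $N$. Suppose $f$ realizes $S$. Each $f_{qq'}$ is integer-valued by Lemma 3, and hence so is $f_1+\sum_q f_{q^2}$. Varying one coordinate shows that $f_{q^2}$ takes its values in a single coset $\alpha_q+\mathbb Z$, with $0\le\alpha_q<1$.

Put $y_q=x\bmod q$, and recall that $f_{q^2}$ has mean zero for each fixed $y_q$.

- If $\alpha_q=0$, fix $y_q$ at a value where $f_{q^2}$ is not identically zero. By choosing the next base-$q$ digit we can make $f_{q^2}$ at least $1$, or at most $-1$.
- If $\alpha_q\ne0$, leave $y_q$ free. Whatever its value, the next digit can make $f_{q^2}$ at least $\alpha_q$, or at most $\alpha_q-1$.

Suppose $b$ of the $y_q$ remain free. In these variables $\sum f_{qq'}$ is a constant plus a function as in Lemma 4, whose graph is complete. Therefore

$$\operatorname{osc}f\ge2(r-b)+b+2\lfloor b/2\rfloor\ge2r-1.$$

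*General $N$.* Apply (2) repeatedly. The $s$ repeated primes together contribute at least $\max(2s-1,0)$, and each other prime contributes $1$. This completes the proof of Theorem 2. ∎

When subtraction is allowed, the same lemmas give an exact answer for every $N$.

**Proposition 1.** *Every admissible set, whether or not it contains $0$, equals $\mathcal Z(h_f)$ for an integer-valued $f$ with $|f|\le r$. For no $N\ge2$ can $r$ be lowered.*

*Proof.* Add the $r$ functions of Lemma 2. For sharpness, let $\sigma(f)$ be the set of primes dividing $N$. Each $f_p$ is nonzero, has mean zero, and is integer-valued by Lemma 3. So $\max f_p\ge1$, and the Chinese remainder theorem gives $\max f\ge r$. ∎

### C. Odd $N$

For odd $N$ the sizes of the primes matter. Put $\Pi=\prod_{p\mid N}(1-2/p)$.

**Theorem 3.** *(a) If every prime factor of $N$ exceeds $6r$, then $\kappa(N)=r+\max(s-1,0)$.*

*(b) For odd $N$ with $r\ge3$, put $\eta=r\log\log r/\log r$. Then, with absolute implied constants,*

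$$2s+\frac{2}{1+\Pi}(r-s)-O(\eta)\le\kappa(N)\le2s+(2-\Pi)(r-s)+O(\eta).$$

The ratio of the two coefficients of $r-s$ is $1+\Pi(1-\Pi)/2\le9/8$. For a product of $r$ distinct primes above $6r$ we get $\kappa(N)=r$. For the product of the first $r$ odd primes we get $\kappa(N)\sim2r$.

Both upper bounds use a construction in which only coprime orders can contribute at the same point.

**Lemma 5.** *Let $Q$ be a set of $m$ primes of $N$, all exceeding $6r$. Let $S$ be a set of divisors of $N$, greater than $1$ and composed of primes in $Q$, and put $\Lambda=S\cap Q$. Suppose that $S$ contains no prime powers outside $\Lambda$, and that $q^2\nmid N$ for $q\in\Lambda$. Then $S$ is realized with oscillation at most $m$, and at most $m-1$ if $m-|\Lambda|$ is odd.*

*Proof.* Write $Q=\{q_1,\dots,q_m\}$. For $q\in\Lambda$ and $q_i\notin\Lambda$, take a binary $b_{q,i}$ with orders $\{1\}\cup\{q_i^e:qq_i^e\in S\}$. For $q\in\Lambda$ define

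$$g_q(x)=\begin{cases}1/2,&x\equiv\pm1,\dots,\pm r\pmod q,\\ \pm(b_{q,i}(x)-1/2),&x\equiv\pm(2r+i)\pmod q,\ q_i\notin\Lambda,\\-1/2,&\text{otherwise}.\end{cases}$$

For $q\notin\Lambda$ put $g_q=0$.

For $q\in\Lambda$, the function $g_q$ takes the values $\pm1/2$. It equals $\sum_i\theta_{q,2r+i}b_{q,i}$ plus a function on $\mathbb Z_q$, and its means on the classes $0$ and $1$ modulo $q$ differ. So its orders other than $1$ are $q$ and the members $qq_i^e$ of $S$ with $q_i\notin\Lambda$.

Every remaining $d\in S$ has $k\ge2$ prime factors. If $k=2$, both or neither lie in $\Lambda$. Arrange these primes in a cycle and set

$$w_d=\prod_{q^e\,\|\,d}\theta_{q^e,\ i+\epsilon r},$$

where $q_i$ is the successor of $q$ in the cycle and $\epsilon\in\{0,1\}$ depends on $q$ and $d$. Divide the two values of $\epsilon$ as evenly as possible among the primes of $d$ in $\Lambda$.

On the support of $w_d$ we have $|\sum_{q\mid d}g_q|\le1/2$, and this sum is zero if $k=2$. Hence, on that support,

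$$\Big|w_d+\sum_{q\mid d}g_q\Big|\le k/2.\tag{5}$$

Suppose $w_d(x)w_{d'}(x)\ne0$ and $d,d'$ share a prime. Their dipoles at that prime coincide, so they have the same exponent there and the same successor. Following the cycle gives $d=d'$. Thus, at each $x$, the $d$ with $w_d(x)\ne0$ are pairwise coprime.

By (5), $f=\sum_q g_q+\sum_d w_d$ satisfies $|f|\le m/2$. Its orders other than $1$ form $S$, and its values lie in $|\Lambda|/2+\mathbb Z$. If $m-|\Lambda|$ is odd, this forces $|f|\le(m-1)/2$. The function $f+|\Lambda|/2$ proves the lemma. ∎

*Proof of Theorem 3(a).* The lower bound is in Theorem 2, and Lemma 5 settles $s=0$. For $s\ge1$, list the repeated primes last. By (4), it suffices to prove $\kappa(M)\le m$ for $M=q_1\cdots q_{m-1}p^a$, where $m=r-s+1$. Given $S$, let $\lambda$ be the number of the $q_i$ that belong to $S$.

If $m-\lambda$ is odd, realize the powers of $p$ by a binary function. Lemma 5 realizes the rest with oscillation at most $m-1$.

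If $m-\lambda$ is even, realize all multiples of $p$ by one ternary function from Lemma 2. Lemma 5, applied to the other $m-1$ primes, realizes the rest with oscillation at most $m-2$. ∎

For part (b) we may assume that $r$ is large. We use the standard estimates of Chebyshev and Mertens [9, Chapter XXII].

*Proof of the lower bound in (b).* Let $P$ consist of the $k=\lceil r/\log r\rceil$ smallest primes of $N$, and put $\Pi_P=\prod_{p\in P}(1-2/p)$. Let $m$ be the number of unrepeated primes of $N$ outside $P$. Divide them into sets $A$ and $B$ with $|A|=\lfloor m/(1+\Pi_P)\rfloor$, so that $|B|\ge\Pi_P|A|$.

Suppose $f$ realizes $\{pq:p\in P\cup B,\ q\in A\}$, and write $y_p=x\bmod p$. By Lemma 3, each $f_{pq}(y_p,y_q)$ is a nonzero integer matrix with zero row and column sums. In particular it has at least two nonzero rows.

Choose the $y_p$, $p\in P$, independently and uniformly. For $q\in A$ put $\ell_q=\sum_{p\in P}f_{pq}(y_p,\cdot)$. With probability at least $1-\Pi_P$, some row in this sum is nonzero. Reveal the $y_p$ in order and stop at the first such row. The conditional mean of $\ell_q$ is then that row, whose oscillation is at least $2$. Oscillation is convex, so $\mathbb E\operatorname{osc}\ell_q\ge2(1-\Pi_P)$. We can therefore fix the $y_p$, $p\in P$, so that

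$$\sum_{q\in A}\operatorname{osc}\ell_q\ge2(1-\Pi_P)|A|.$$

Let $H=\{q\in A:\ell_q\ne0\}$. The same sum is also at least $2|H|$. Fix the $y_q$, $q\in H$, either all at maxima or all at minima of the $\ell_q$. In each case Lemma 4 applies to the terms with $p\in B$, with $\nu=\min(|B|,|A\setminus H|)$. Whichever value $\nu$ takes,

$$\operatorname{osc}f\ge\sum_{q\in A}\operatorname{osc}\ell_q+2\nu\ge2|A|.$$

By (2) and Theorem 2, the repeated primes outside $P$ add at least $2(s-k)-1$. Finally $m\ge r-s-k$, and

$$0\le\Pi_P-\Pi\ll\sum_{k<j\le r}\frac1{j\log j}\ll\frac\eta r.\qquad∎$$

*Proof of the upper bound in (b).* Call a prime of $N$ *small* if it is at most $10r$. There are $O(r/\log r)$ of these. Let $Q$ consist of the unrepeated primes that are not small. List the small primes in increasing order, then $Q$, then the rest. This list has $p_j\ge2j+1$.

Given $S$, Lemma 2 realizes the members whose last prime is outside $Q$ with total oscillation at most $2s+O(r/\log r)$. For the members composed only of primes in $Q$, take $\Lambda$, $g_q$, $w_d$ and $f$ from the proof of Lemma 5.

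Each remaining member is $qd$, with last prime $q\in Q$, where

$$d=p_{j_1}^{e_1}\cdots p_{j_k}^{e_k},\qquad j_1<\dots<j_k,\qquad p_{j_1}\text{ small}.$$

With $j_0=0$, put

$$c_d=\prod_{i=1}^k\theta_{p_{j_i}^{e_i},\ j_{i-1}+1}.$$

Each label records the preceding prime. So different $d$ with the same last prime give $c_d$ with disjoint supports.

Let $j(d)=j_k$, and let $\epsilon(d)$ be $0$ if $e_1=1$ and $1$ otherwise. For shifts $z_q$ to be chosen, define

$$v_q(x)=\sum_d\theta_{q,\ (3+\epsilon(d))r+j(d)}(x)\;c_d(x-z_q-\epsilon(d)),$$

summing over the remaining members $qd$ with last prime $q$. The terms have disjoint supports, so $v_q$ is ternary and realizes those members.

If $v_q(x)\ne0$, then the dipole at the first prime of $d$ shows that $q$ belongs to

$$H(x)=\{q\in Q:x\equiv z_q\pm1\pmod p\text{ for some small }p\}.$$

The labels used at $q$ exceed $3r$. So at such an $x$ every $w_{d'}$ with $q\mid d'$ vanishes, and $g_q+v_q$ lies in $[-3/2,1/2]$ if $q\in\Lambda$ and in $[-1,1]$ otherwise. Together with (5), this gives

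$$\operatorname{osc}\Big(f+\sum_qv_q\Big)\le|Q|+\max_x|H(x)\cap\Lambda|+\max_x|H(x)\setminus\Lambda|.\tag{6}$$

Let $R$ be $\Lambda$ or $Q\setminus\Lambda$. We choose the $z_q$, $q\in R$, one small prime at a time, using the Chinese remainder theorem. Put $y=r/\log^2r$.

Modulo the primes $p\le y$, choose them independently and uniformly. For fixed $x$, these primes put each $q$ into $H(x)$ independently, with probability at most $1-\Pi$. By Hoeffding's inequality [10], the number of such $q$ exceeds $(1-\Pi)|R|+r/\log r$ with probability at most $e^{-2y}$. Only $\prod_{p\le y}p\le4^y$ classes of $x$ need be considered, and $4<e^2$. So some choice works for all $x$.

Modulo each small $p>y$, spread the $z_q$ as evenly as possible. These primes put at most

$$\sum_{y<p\le10r}2(r/p+1)=O(\eta)$$

further elements of $R$ into any $H(x)$.

The right side of (6) is thus at most $(2-\Pi)|Q|+O(\eta)$. Adding $|\Lambda|/2$ makes the function integer-valued, and $|Q|\le r-s$ finishes the proof. ∎

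### D. Additional comments

Theorem 1 determines the logarithm of the number of zero-sets asymptotically. It does not characterize them, nor does it decide whether a typical admissible set is exactly the zero-set of one idempotent.

The exact value of $\kappa(N)$ for general odd $N$ also remains open. The lower bound in Theorem 3(b) uses only a bipartite family of orders $pq$. If all pairs are allowed, the terms between large primes can cancel the functions $\ell_q$, and we do not know whether such cancellation can improve the coefficient $2-\Pi$.
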